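# Transcendence of HKM and NT Paths in Interior Point Method for Generic Monotone Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The search direction of an interior point method for the monotone semidefinite linear complementarity problem (SDLCP) defines a system of ODEs, whose solutions are called off-central paths. For the AHO direction, these paths are also given by polynomial equations. We ask whether this is so for the HKM, dual HKM and NT directions, along whose paths the eigenvalues of $XY/\mu$ are constant. We show that for a generic problem in $n\times n$ matrices, $n\ge3$, almost every path satisfies no polynomial equation other than those shared by all strictly feasible points with the same eigenvalues. Its entries therefore have transcendence degree $n(n-1)/2$ over $\mathbb C(\mu)$. Moreover, almost every path cannot be expressed by quadratures, and for a semidefinite program (SDP) neither can the objective value along it. Here "generic" means outside a closed null set of data. The results hold in this sense for monotone SDLCPs, for SDPs with $k$ constraints when $2\le k\le n(n+1)/2-2$, and for max-cut and trust region relaxations. We assume strict feasibility, but not strict complementarity.

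## 1 Introduction.

In linear programming, the paths underlying a primal-dual interior point method (IPM) have two descriptions. They are the integral curves of the affine scaling direction, and they are the solutions of the polynomial equations $x_iy_i=\mu w_i$. The algebraic geometry of interior point trajectories has been studied from Bayer and Lagarias [2] to De Loera, Sturmfels and Vinzant [7].

For SDLCP, each description has its own literature. One may define paths by algebraic equations, such as $XY+YX=2\mu W$ [15], $X^{1/2}YX^{1/2}=\mu W$ [12], or a Cholesky version [6]. Such paths are semialgebraic. This property underlies the analytic reparametrizations of the central path in [1] and of weighted AHO paths in [13], and the degree of the central curve is studied in [8].

Sim and Zhao [17, 18] instead define paths by the ODEs of the search direction. They show that the extreme eigenvalues of $XY/\mu$ are constant along a path and that dual HKM paths need not be analytic in $\sqrt\mu$ at $\mu=0$. Under strict complementarity, they characterize the analytic ones. NT paths are treated in [16].

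In [18], paths defined by ODEs are contrasted with paths defined by algebraic equations. For the AHO direction there is no contrast, since its ODE says that $(XY+YX)/\mu$ is constant. This raises a question: **are HKM and NT paths also given by algebraic equations, not yet found, or at least by some closed formula?** Failure of analyticity does not decide this, because algebraic curves can have arbitrary rational exponents. To our knowledge the question has not been considered.

We show that for generic problems with $n\ge3$, and for almost every initial point, the answer is no. The eigenvalues of $XY/\mu$ give $n$ conservation laws, and $n(n-1)/2$ more would be needed to cut out a path. There are no further algebraic ones: a single typical path is Zariski dense in the set of all strictly feasible points with its eigenvalues. This holds for every direction in the class considered in [17, 18]. For the HKM, dual HKM and NT directions, allowing integrals and exponentials does not help either.

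The proofs rest on one observation. All directions in the class have the same linearization along the central path, namely parallel transport in the cone of positive definite matrices. We show that on the complexified central path this transport generically has the largest possible monodromy.

Obstructing first integrals by the monodromy of a linearized equation is an idea of Ziglin [21], developed by Morales-Ruiz and Ramis [14] and, for quadratures, by Casale [5]. We also adapt Kuranishi's construction of dense subgroups from elements near the identity [11] and Khovanskii's monodromy argument for quadratures [9]. The forms of these arguments that we need are proved below.

In Section 2, we define the paths and linearize their ODEs. In Section 3, we determine the monodromy for generic problems. In Section 4, we find all polynomial equations of a typical path, and in Section 5 we rule out quadratures. Section 6 lists open questions.

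### 1.1 Notation.

We write $S^n$, $S^n_{++}$ and $S^n_{\mathbb C}$ for the real symmetric, positive definite and complex symmetric $n\times n$ matrices. We put $X\bullet Y=\mathrm{Tr}(XY)$ and
$$\tilde n=n(n+1)/2,\qquad N=n(n-1)/2 .$$
The vector of eigenvalues of $XY$ in decreasing order is $\lambda(XY)$, and $\Lambda=\{\lambda:\lambda_1>\dots>\lambda_n>0\}$.

$O(n)$ and $SO(n)$ are the *complex* orthogonal groups, of dimension $N$, with Lie algebra $\mathfrak{so}(n)$. A prime denotes $d/d\mu$. "Almost every" and "null" refer to Lebesgue measure.

## 2 Formulation and Linearization of ODEs for Off-Central Path.

Consider the SDLCP
$$XY=0,\qquad A(X)+B(Y)=q,\qquad X,Y\succeq0, \tag{1}$$
where $A,B:S^n\to\mathbb R^{\tilde n}$ are linear. Let $\mathcal T$ be the kernel of $(X,Y)\mapsto A(X)+B(Y)$, and let $\mathcal F$ be the set of feasible pairs with $X,Y\succ0$. The following is assumed throughout.

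**Assumption 2.1**

(a) *$\Delta X\bullet\Delta Y\ge0$ for all $(\Delta X,\Delta Y)\in\mathcal T$.*

(b) *$\mathcal F$ is nonempty.*

(c) *$\dim\mathcal T=\tilde n$.*

An SDP with $k$ constraints is the case in which feasibility reads $A_i\bullet X=b_i$ for $i\le k$ and $Y=C-\sum y_iA_i$, with the $A_i$ linearly independent.

For each $\mu>0$ there is a unique $(X_c(\mu),Y_c(\mu))\in\mathcal F$ with $X_cY_c=\mu I$ [10]. These points form the central path.

Call an analytic map $P$ from $S^n_{++}\times S^n_{++}$ to the invertible matrices *admissible* if $PXYP^{-1}$ is always symmetric. Put $Q=P^TP$. The dual HKM, NT and HKM directions are admissible, with
$$Q=Y(XY)^{-\alpha},\qquad \alpha=0,\ \tfrac12,\ 1\ \text{ respectively.} \tag{2}$$

**Definition 2.1** ([17]) *Let $P$ be admissible, and let $H_P(U)$ be the symmetric part of $PUP^{-1}$. The **off-central path** through $(X^0,Y^0)\in\mathcal F$ is the solution of*
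$$H_P(XY'+X'Y)=\frac1\mu H_P(XY),\qquad (X',Y')\in\mathcal T, \tag{3}$$
*with $(X(1),Y(1))=(X^0,Y^0)$.*

By [17], the linear system (3) determines $(X',Y')$ uniquely, and the path exists in $\mathcal F$ for all $\mu>0$. Hence it is jointly analytic in $\mu$ and the initial point. We do not normalize $X^0\bullet Y^0$, as this would only rescale $\mu$.

With $Z=XY/\mu$, the first equation in (3) becomes
$$QZ'+(Z')^TQ=0. \tag{4}$$
The following lemma is an easy extension of the result of [17] on extreme eigenvalues.

**Lemma 2.1** *All eigenvalues of $Z$ are constant on an off-central path.*

*Proof.* Admissibility says that $QZ$ is symmetric, so $Z^jQ^{-1}$ is symmetric for all $j\ge0$. By (4), $QZ'$ is skew-symmetric. Thus $\mathrm{Tr}(Z^jZ')=0$, and $\mathrm{Tr}(Z^{j+1})$ is constant. **QED**

A path with $\lambda(X^0Y^0)=\lambda$ therefore lies in the semialgebraic set
$$\mathcal M_\lambda=\{(\mu,X,Y):\ \mu>0,\ (X,Y)\in\mathcal F,\ \lambda(XY)=\mu\lambda\}.$$
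Its points are weighted centers in the sense of Sturm and Zhang [19].

**Lemma 2.2**

(a) *The map $\Phi(X,Y)=Y^{1/2}XY^{1/2}$ from $\mathcal F$ to $S^n$ is a local analytic diffeomorphism at $(X_c(1),Y_c(1))$.*

(b) *Over $\Lambda$, the map $(X,Y)\mapsto\lambda(XY)$ is a fiber bundle with nonempty connected fibers. For $\lambda\in\Lambda$, the set $\mathcal M_\lambda$ is a connected analytic manifold of dimension $N+1$.*

*Proof.* (a) Where $XY=I$, we have
$$d\Phi=Y^{1/2}\Delta XY^{1/2}+Y^{-1/2}\Delta YY^{-1/2}.$$
The two summands have inner product $\Delta X\bullet\Delta Y\ge0$. So $d\Phi$ is injective on $\mathcal T$, hence bijective.

(b) Fix $(X^1,Y^1)\in\mathcal F$. Monotonicity gives $X\bullet Y^1+X^1\bullet Y\le X\bullet Y+X^1\bullet Y^1$ on $\mathcal F$. Since also $\det X\det Y=\prod\lambda_i(XY)$, the eigenvalue map is proper as a map into the positive orthant.

Over $\Lambda$ it is analytic, with
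$$d\lambda_i=v_i^TH_{Y^{1/2}}(\Delta XY+X\Delta Y)v_i,$$
where the $v_i$ are orthonormal eigenvectors of $\Phi(X,Y)$. The map $(\Delta X,\Delta Y)\mapsto H_{Y^{1/2}}(\Delta XY+X\Delta Y)$ is a bijection from $\mathcal T$ to $S^n$, by the unique solvability of (3). So the eigenvalue map is a proper submersion over the convex set $\Lambda$. By Ehresmann's theorem it is a fiber bundle.

The only preimage of $(1,\dots,1)$ is $(X_c(1),Y_c(1))$. By properness and (a), $\Phi$ maps the fiber over any nearby $\lambda$ homeomorphically onto the set of symmetric matrices with spectrum $\lambda$. This set is nonempty and connected. Finally, $\mathcal M_\lambda$ is the restriction of the bundle to a ray. **QED**

Along the central path, with $Y=Y_c(\mu)$, consider the linear ODE
$$K'=-\tfrac12Y^{-1}Y'K,\qquad K^TYK=I. \tag{5}$$
The first equation implies $(K^TYK)'=0$, so the second is a condition on the initial value. We may take $K(1)=Y_c(1)^{-1/2}$. Equation (5) describes parallel transport for the invariant metric of $S^n_{++}$.

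**Proposition 2.1** *Let $P$ be admissible. Let $(X_s(\mu),Y_s(\mu))$ be an analytic family of solutions of (3) that equals the central path at $s=0$. Write $Z_s=I+sE+O(s^2)$. Then*
$$E=KWK^{-1}$$
*for a constant symmetric matrix $W$. Every $W\in S^n$ arises in this way.*

*Proof.* We first show that $Q$ is a positive multiple of $Y$ whenever $XY=\mu I$. Let $U\in S^n$ and $Q_t=Q(X+tU,Y)$. The matrix $Q_t(X+tU)Y=\mu Q_t+tQ_tUY$ is symmetric. Letting $t\to0$, we see that $QUY$ is symmetric for every $U$. Hence $Y^{-1/2}QY^{-1/2}$ commutes with all symmetric matrices and is scalar.

Since $Z_0'=0$, the terms of order $s$ in (4) give $YE'+(E')^TY=0$. Since $Y_sZ_s$ is symmetric, we also have $YE=E^TY$. Differentiating the latter and using the former,
$$2YE'=E^TY'-Y'E,\qquad\text{so}\qquad E'=\tfrac12\left(EY^{-1}Y'-Y^{-1}Y'E\right).$$
By (5), $W=K^{-1}EK$ is constant. It equals $K^T(YE)K$, so it is symmetric.

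To obtain a given $W$, take the initial points $\Phi^{-1}(I+sW)$, which exist for small $s$ by Lemma 2.2(a). **QED**

## 3 Monodromy of Central Path.

Let $\Gamma$ be the set of complex triples $(\mu,X,Y)$, with $\mu\neq0$ and $X,Y\in S^n_{\mathbb C}$, such that $A(X)+B(Y)=q$, $XY=\mu I$, and the map
$$(\Delta X,\Delta Y)\mapsto\big(A(\Delta X)+B(\Delta Y),\ \Delta X+\mu Y^{-1}\Delta YY^{-1}\big) \tag{6}$$
is nonsingular. This is a smooth algebraic curve on which $\mu$ is a local coordinate. By monotonicity, it contains the central path.

Continuing a solution of (5) along a loop $\gamma$ in $\Gamma$ replaces $K$ by $Kg_\gamma$, with $g_\gamma\in O(n)$. For loops based on the central path, these matrices form a group $G$, defined up to conjugacy.

**Definition 3.1** *The problem is **full** if the Zariski closure of $G$ contains $SO(n)$.*

The same definition applies to complex data, once a base point in $\Gamma$ is given.

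**Remark 3.1** *Fullness is unchanged by a congruence $(X,Y)\mapsto(T^{-1}XT^{-T},T^TYT)$, which replaces $K$ by $T^{-1}K$. It is also unchanged by interchanging $X$ and $Y$. This replaces $K$ by $\mu^{-1/2}K^{-T}$, and so $g_\gamma$ by $\pm g_\gamma$.*

The next lemma is known; see [4] for pairs. We include a proof.

**Lemma 3.1** *For $n\ge3$, the tuples in $SO(n)^m$ that generate a Zariski dense subgroup form a Zariski open set.*

*Proof.* By Burnside's theorem, acting irreducibly in a given representation is a Zariski open condition on a tuple. So it suffices to find finitely many irreducible representations of $SO(n)$ such that no proper algebraic subgroup $H$ is irreducible in all of them.

For $n\ne4$, take the adjoint representation and one irreducible representation of large dimension. Irreducibility in the first forces a proper $H$ to be finite. By Jordan's theorem, finite subgroups of $SO(n)$ have irreducible representations of bounded dimension. So $H$ is reducible in the second.

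For $n=4$, write $\mathfrak{so}(4)=\mathfrak g_1\oplus\mathfrak g_2$. Take the two representations above for each of the two quotients $SO(3)$, together with $\mathrm{Hom}(\mathfrak g_1,\mathfrak g_2)$. If $H$ is irreducible in the first four, its Lie algebra projects onto both $\mathfrak g_i$. If $H$ is proper, this Lie algebra is then the graph of an isomorphism, which is an $H$-fixed vector in the fifth representation. **QED**

We now construct full problems by perturbing problems whose central path is that of a linear program.

Partition $\{1,\dots,n\}$ into $r\ge2$ blocks $I_1,\dots,I_r$, at most one of which has a single element. Let $\mathcal E$ be any set of pairs $\{i,j\}$, $i\ne j$, each contained in one block. Let $J_{ij}=1$ if $i$ and $j$ lie in different blocks, and $J_{ij}=0$ otherwise. Consider
$$\min\ (\mathrm{diag}(c)+\epsilon J)\bullet X\quad\text{s.t.}\quad\sum_{i\in I_a}X_{ii}=|I_a|\ \ (a\le r),\quad X_{ij}=0\ \ (\{i,j\}\in\mathcal E),\quad X\succeq0. \tag{7}$$
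This SDP satisfies Assumption 2.1, because $I$ is primal feasible and lies in the span of the constraint matrices.

**Proposition 3.1** *There is $c\in\mathbb R^n$ such that (7) is full for all sufficiently small real $\epsilon\ne0$.*

*Proof.* *Step 1: the curve at $\epsilon=0$.* Take the $c_i$ distinct within each block. For $i\in I_a$ define
$$m_a(w)=\frac{|I_a|}{\sum_{j\in I_a}(c_j+w)^{-1}},\qquad \rho_i=-\frac1{|I_a|}\sum_{j\in I_a\setminus\{i\}}\frac1{c_j-c_i}.$$
We may assume $\rho_i\ne0$ in every block with more than one element.

The rational function $m_a$ has degree $|I_a|$. Its zeros $-c_i$ are simple. So are its poles: there is one between each two consecutive zeros, and one at infinity. Hence its critical values are finite and nonzero.

Multiplying $c$ on $I_a$ by $t\neq0$ multiplies these critical values by $t$ and divides the $\rho_i$ by $t$. So we can arrange that different $m_a$ have no common critical value, and that $\rho_i\ne\rho_j$ whenever $i$ and $j$ are in different blocks. Let $\Sigma$ be the set of all the critical values.

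For $\epsilon=0$, the central path equations have the solutions
$$Y=D=\mathrm{diag}(y_i),\quad X=\mathrm{diag}(x_i),\quad y_i=c_i+w_a,\quad x_i=\mu/y_i\quad(i\in I_a),\qquad m_a(w_a)=\mu .$$
These include the central path. Let $\Gamma_0$ be the set of such solutions with $\mu\notin\Sigma\cup\{0\}$.

The map (6) is nonsingular on $\Gamma_0$. Indeed, for an element of its kernel and $i\neq j$, one of $\Delta X_{ij}$, $\Delta Y_{ij}$ vanishes by the constraints, and then so does the other. The diagonal entries give $m_a'(w_a)\Delta w_a=0$. Thus $\Gamma_0\subset\Gamma$.

The curve $\Gamma_0$ is connected. Indeed, a small loop about a critical value of $m_a$ permutes the values of $w_a$ and fixes the other $w_b$, and such loops act transitively on the values of $w_a$. We base all loops at a point of $\Gamma_0$ on the central path.

*Step 2: the monodromy to first order.* By the implicit function theorem, each loop $\gamma$ in $\Gamma_0$ deforms, with the same $\mu$-coordinate, to a loop for (7) with small complex $\epsilon$. Along it,
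$$Y=D+\epsilon J+O(\epsilon^2),$$
because $(-\mu D^{-1}JD^{-1},J)$ solves the equations differentiated in $\epsilon$. With $K=Y^{-1/2}$ at the base point, the monodromy $g_\gamma(\epsilon)$ is holomorphic in $\epsilon$.

Let $u_i=y_i^{-1/2}$ and $U=\mathrm{diag}(u_i)$. Substituting $K=U(I+\epsilon V+O(\epsilon^2))$ in (5) gives $V'=-UJU'$. Hence $S_\gamma=g_\gamma(0)$ is the diagonal matrix of the sign changes of the $u_i$ along $\gamma$. If $S_\gamma=I$, then
$$g_\gamma(\epsilon)=I+\epsilon\xi_\gamma+O(\epsilon^2),\qquad(\xi_\gamma)_{ij}=-J_{ij}\oint_\gamma u_i\,du_j. \tag{8}$$
Let $\mathfrak s\subset\mathfrak{so}(n)$ be the span of these $\xi_\gamma$. Conjugating $\gamma$ by another loop $\delta$ shows that $\mathfrak s$ is invariant under conjugation by every $S_\delta$.

*Step 3: the periods.* Let $T=\{i_1,\dots,i_r\}$ with $i_a\in I_a$. The curve $\Gamma_0$ has a puncture at $\mu=0$, $w_a=-c_{i_a}$ $(a\le r)$, where $\mu$ is a local coordinate.

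Near this puncture, $u_i$ is holomorphic for $i\notin T$. For $i\in T\cap I_a$, the trace constraint gives $x_i=|I_a|(1+\rho_i\mu+O(\mu^2))$. Hence
$$u_i=\kappa_i\mu^{-1/2}\left(1+\tfrac12\rho_i\mu+O(\mu^2)\right),\qquad\kappa_i\ne0 .$$

Since $\Gamma_0$ is connected, there is a loop that runs to the puncture, circles it once and returns. Its sign matrix $S_T$ has entry $-1$ exactly on $T$. Let $\xi_T$ be the matrix (8) for this loop traversed twice. There are three cases.

- If $i,j\notin T$, then $u_i\,du_j$ is holomorphic, and its integral is zero.
- If exactly one of $i,j$ is in $T$, then $u_iu_j'$ contains only half-integer powers of $\mu$, and the integral over the double circle is zero.
- If $i\ne j$ are both in $T$, then $u_i\,du_j$ has residue $\frac14\kappa_i\kappa_j(\rho_j-\rho_i)\ne0$.

Thus $(\xi_T)_{ij}\ne0$ exactly when $i$ and $j$ are distinct elements of $T$.

If $|I_a|>1$, replace $i_a$ by another element of $I_a$ to get $T'$. Among the indices in $T$, the matrix $S_TS_{T'}$ changes only the sign at $i_a$. There is at most one block with a single element, so these matrices and $S_T$ generate all sign patterns on $T$. Average the conjugates of $\xi_T$ over the sign patterns $(s_t)_{t\in T}$ with weights $s_is_j$. This isolates the entries $(i,j)$ and $(j,i)$.

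So $\mathfrak s$ contains $e_ie_j^T-e_je_i^T$ whenever $i$ and $j$ are in different blocks. These matrices generate the Lie algebra $\mathfrak{so}(n)$.

*Step 4: density.* By Step 3, there are finitely many loops with monodromy matrices $\exp(\Xi_l(\epsilon))$, where $\Xi_l$ is holomorphic, $\Xi_l(0)=0$, and the $\Xi_l(\epsilon)$ generate $\mathfrak{so}(n)$ for small $\epsilon\ne0$.

For all but countably many $\epsilon$, no integer combination of the eigenvalues $\theta_j$ of any one $\Xi_l(\epsilon)$ is a nonzero integer multiple of $2\pi\sqrt{-1}$. To see this, fix integers $p_j$ and $p\neq0$. The product of $\sum_jp_j\theta_{\tau(j)}-2\pi\sqrt{-1}\,p$ over all permutations $\tau$ is holomorphic in $\epsilon$ and nonzero at $\epsilon=0$.

Fix such an $\epsilon\neq0$. Let $f$ be a polynomial vanishing on the group generated by $\exp\Xi_l$. Then $f(\exp(t\Xi_l))$ is a finite sum $\sum_\theta f_\theta(t)e^{\theta t}$, where the $f_\theta$ are polynomials and the numbers $e^\theta$ are distinct. This sum vanishes at all integers $t$, so it vanishes identically.

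Hence the Zariski closure of the group generated by all the $\exp\Xi_l$ has every $\Xi_l$ in its Lie algebra, and it equals $SO(n)$. By Lemma 3.1, the $\epsilon$ for which this fails form a proper analytic subset of a disc about $0$. That subset is discrete, which proves the proposition. **QED**

**Proposition 3.2** *Let $n\ge3$. Let $A,B,q,X^1,Y^1$ be rational functions of $z\in\mathbb C^m$. Suppose that for $z$ in a nonempty Zariski open set $\Omega$ they are defined and $(1,X^1,Y^1)$ lies on the corresponding curve $\Gamma_z$. Take this point as the base point.*

*Then the set of full $z$ is open in $\Omega$. If it is nonempty, it contains almost every real $z$.*

*Proof.* The fundamental group of $\Gamma_z$ is finitely generated, and so is its subgroup on which $\det g_\gamma=1$. Choose loops generating this subgroup. They deform to nearby $z$, with monodromy matrices holomorphic in $z$. Openness follows from Lemma 3.1.

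We use a theorem of Verdier [20, Corollaire 5.1]: a morphism of complex algebraic varieties with irreducible target is a topologically locally trivial fibration over some nonempty Zariski open subset of the target. Let $\Omega'\subset\Omega$ be such a subset for the family $\Gamma_z$.

Near any point of $\Omega'$, local triviality shows that the deformed loops still generate the subgroup with $\det g_\gamma=1$. By Lemma 3.1, the non-full $z$ therefore form a closed analytic subset of the connected manifold $\Omega'$.

If some $z\in\Omega$ is full, this subset is proper, by openness. Its real points then form a null set, as do the real points outside $\Omega'$. **QED**

We can now prove the main result of this section.

**Theorem 3.1** *Let $n\ge3$. In each of the following classes, among the data satisfying Assumption 2.1, the problems that are not full form a relatively closed null set.*

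(a) *SDLCPs, with data $(A,B,q)$.*

(b) *SDPs with $k$ constraints, with data $(A_1,\dots,A_k,b,C)$, for any fixed $k$ with $2\le k\le\tilde n-2$.*

(c) *Max-cut relaxations, with constraints $X_{ii}=1$ and data $C$.*

(d) *Trust region relaxations, with constraints $\sum_{i<n}X_{ii}=n-1$, $X_{nn}=1$ and data $C$.*

*Proof.* We parametrize each class through its central point at $\mu=1$, so that $X^1Y^1=I$.

- In (a), take $z=(A,B,Y^1)$ and $q=A(X^1)+B(Y^1)$.
- In (b), take $z=(A_1,\dots,A_k,Y^1,y)$, $b_i=A_i\bullet X^1$ and $C=Y^1+\sum y_iA_i$. Equations for the dual feasible space can be chosen rationally in $z$ near any given point.
- In (c) and (d), take $z=(X^1,y)$, with $X^1$ in the affine space of the constraints, and define $C$ in the same way.

In each case $z$ has the same dimension as the data, so null sets of $z$ give null sets of data. The central point depends continuously on the data. By Proposition 3.2, it remains to find one full problem in each class.

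Take (7) with the blocks $\{1,\dots,n-1\}$ and $\{n\}$. With $\mathcal E$ empty, this settles (a) and (d).

Varying $\mathcal E$ gives full SDPs for $2\le k\le2+\binom{n-1}2$. Interchanging $X$ and $Y$ replaces $k$ by $\tilde n-k$, and gives full SDPs for $2n-3\le k\le\tilde n-2$. These two ranges overlap, because
$$2+\binom{n-1}2-(2n-3)=\frac{(n-3)(n-4)}2\ge0 .$$
This settles (b).

For (c), take blocks of size two, with one block of size one if $n$ is odd. Let $\mathcal E$ consist of the blocks of size two. A rotation by $\pi/4$ in each such block turns $X_{ii}+X_{jj}=2$, $X_{ij}=0$ into $X_{ii}=X_{jj}=1$. Now apply Remark 3.1. **QED**

**Remark 3.2** *The monotone data in (a) have nonempty interior, so that statement is not vacuous. In each of (b)–(d) the full problems form an open dense set, so they include problems with rational data.*

## 4 Algebraic Equations Satisfied by Off-Central Path.

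The following lemma carries algebraic independence from the linearized ODE to (3).

**Lemma 4.1** *Let $\mathcal O$ be a connected open subset of a Euclidean space, and let $f_1,\dots,f_N$ be analytic on $\mathcal O\times(0,\infty)$. If the functions $f_i(z,\cdot)$ are algebraically independent over $\mathbb C(\mu)$ for one $z\in\mathcal O$, then they are so for almost every $z\in\mathcal O$.*

*Proof.* Fix $d$, and form the Wronskian in $\mu$ of all monomials of degree at most $d$ in $\mu,f_1,\dots,f_N$. At the given $z$ these monomials are linearly independent, so the Wronskian is nonzero at some $\mu_d$. Its value at $\mu_d$ is analytic in $z$, hence nonzero almost everywhere. Intersect these sets over all $d$. **QED**

**Theorem 4.1** *Suppose that (1) is full and $P$ is admissible. For almost every $(X^0,Y^0)\in\mathcal F$, the vector $\lambda=\lambda(X^0Y^0)$ lies in $\Lambda$, and every polynomial in $(\mu,X,Y)$ that vanishes on the off-central path through $(X^0,Y^0)$ vanishes on all of $\mathcal M_\lambda$.*

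*In particular, the entries of $X(\mu)$ and $Y(\mu)$ generate a field of transcendence degree $n(n-1)/2$ over $\mathbb C(\mu)$.*

*Proof.* Let $W\in S^n$ have distinct eigenvalues, and let $E=KWK^{-1}$. Suppose that a polynomial $f$ satisfies $f(\mu,E(\mu))\equiv0$. Analytic continuation along loops in $\Gamma$ gives
$$f(\mu,KgWg^{-1}K^{-1})\equiv0$$
for all $g\in G$. By fullness, this holds for all $g\in SO(n)$.

The centralizer of $W$ in $SO(n)$ is finite. So the Zariski closure of the graph of $E$ has a fiber of dimension at least $N$ over every $\mu>0$, and its dimension is at least $N+1$. Hence some $N$ entries of $E$ are algebraically independent over $\mathbb C(\mu)$.

Take the family of paths given by Proposition 2.1. The matrix $(Z_s-I)/s$ is analytic in $(s,\mu)$ and equals $E$ at $s=0$. By Lemma 4.1, the same $N$ entries of $Z_s$ are algebraically independent for some $s\ne0$.

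Apply Lemma 4.1 again, now with $\mathcal O=\mathcal F$. These entries of $Z$ are algebraically independent for almost every initial point. For such a point, the Zariski closure of the path has dimension at least $N+1$.

The discriminant of $XY$ is not identically zero on $\mathcal F$, by Lemma 2.2. So $\lambda\in\Lambda$ almost everywhere. Then $\mathcal M_\lambda$ is a connected analytic manifold, so its Zariski closure is irreducible. Since $\mathcal M_\lambda$ is semialgebraic, this closure has dimension $N+1$ [3, Proposition 2.8.2].

By Lemma 2.1 it contains the closure of the path. The two closures therefore coincide. **QED**

The eigenvalues are consequently the only algebraic conservation laws.

**Corollary 4.1** *Suppose that (1) is full and $P$ is admissible. Let $F(\mu,X,Y)$ be analytic and semialgebraic on $(0,\infty)\times\mathcal F$, and constant on every off-central path. Then $F$ is constant on $\mathcal M_\lambda$ for every $\lambda\in\Lambda$.*

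*Proof.* Take a path as in Theorem 4.1. The level set of $F$ in $\mathcal M_\lambda$ that contains this path is semialgebraic and Zariski dense in $\mathcal M_\lambda$. So it has dimension $N+1$ and nonempty interior in $\mathcal M_\lambda$. By analyticity and connectedness, it is all of $\mathcal M_\lambda$.

The $\lambda$ obtained in this way are dense in $\Lambda$. The rest follow by continuity and Lemma 2.2(b). **QED**

The range of $k$ in Theorem 3.1(b) is the largest for which Theorem 4.1 can apply.

**Proposition 4.1** *For an SDP with $k=1$, every dual HKM path is algebraic. For an SDP with $k=\tilde n-1$, every HKM path is algebraic.*

*Proof.* Let $k=1$. Equation (4) with $Q=Y$ is invariant under congruence. So we may assume that some dual feasible matrix is $I$ and that $A_1=\mathrm{diag}(a_i)$. Then $Y=I-yA_1$ is always diagonal, and (4) says that $W=Y^{1/2}XY^{1/2}/\mu$ is constant.

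The primal constraint becomes
$$\sum_i\frac{a_iW_{ii}}{1-ya_i}=\frac{b_1}\mu .$$
Its left side is strictly increasing in $y$. So $y$ is an algebraic function of $\mu$, and so are $Y$ and $X=\mu Y^{-1/2}WY^{-1/2}$.

Interchanging $X$ and $Y$ gives the second statement. **QED**

## 5 Nonexistence of Formulas by Quadratures for Off-Central Path.

A transcendental path could still have a closed formula. We use Liouville's notion of such a formula.

**Definition 5.1** *An analytic function $f$ on $(0,\infty)$ is **expressible by quadratures** if the following holds on some complex disc centered at a positive number. There are meromorphic functions $t_1,\dots,t_l$ and fields*
$$L_0=\mathbb C(\mu),\qquad L_j=L_{j-1}(t_j),\qquad f\in L_l,$$
*such that for each $j$, either $t_j$ is algebraic over $L_{j-1}$, or $t_j'\in L_{j-1}$, or $t_j'/t_j\in L_{j-1}$.*

*If every algebraic step has degree at most $d$, we say that $f$ has type $(l,d)$.*

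This class contains all functions built from $\mu$ by arithmetic, solving polynomial equations, exponentials, logarithms and indefinite integrals.

For a group $H$, put $H^{(0)}=H$. Let $H^{(j+1)}$ be generated by the $d!$-th powers of commutators of elements of $H^{(j)}$. The first lemma is a quantitative form of an argument in [9].

**Lemma 5.1** *Let $f$ have type $(l,d)$. There is a countable set $\Sigma\subset\mathbb C$ such that $f$ continues meromorphically along every path in $\mathbb C\setminus\Sigma$ that starts in the disc. Moreover, if $\Pi$ is the free group on finitely many loops in $\mathbb C\setminus\Sigma$ with a common base point in the disc, then continuation along any word in $\Pi^{(l)}$ returns $f$ to itself.*

*Proof.* We construct $\Sigma$ inductively. The joint continuation of $t_1,\dots,t_{j-1}$ lives on a connected Riemann surface, which is second countable. On this surface, $t_j$ can be continued holomorphically away from the poles of the coefficients of its equation and, in the algebraic case, the zeros of the discriminant. These points form a countable set. Add their projections to $\Sigma$.

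Suppose that $\Pi^{(j-1)}$ fixes $L_{j-1}$ pointwise. Then it fixes the equation for $t_j$. It therefore acts on $t_j$ by adding constants, by multiplying by constants, or by permuting at most $d$ roots. In each case, $d!$-th powers of commutators act trivially. So $\Pi^{(j)}$ fixes $L_j$. **QED**

In the rest of this section, $P$ is one of the three directions in (2), and $\ell$ is a linear function of $(X,Y)$.

Let $\mathbb K$ be the countable field generated by the data and the coefficients of $\ell$. Choose $\tilde n$ entries of $(X,Y)$ as coordinates $z$ on $\mathcal F$. Call a point *independent* if its coordinates are algebraically independent over $\mathbb K$. Almost every point is independent.

**Lemma 5.2** *Suppose that a path passes through an independent point at every rational $\mu>0$, and that $\ell$ has type $(l,d)$ along it. Then there are infinitely many rational $\mu_1$ in a compact subinterval of $(0,\infty)$ with the following property: $\ell$ has type $(l,d)$, on a disc about $\mu_1$, along every path that passes through an independent point at $\mu_1$.*

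*Proof.* Write all coefficients in the equations of the tower, and the function itself, as quotients of polynomials in $\mu$ and the $t_j$. Take a rational $\mu_1$ in the disc at which the $t_j$ are holomorphic and no denominator or discriminant vanishes. This excludes only a discrete subset of the disc.

Let $f_z$ denote $\ell$ along the path that passes through $z$ at $\mu_1$. Let $\mathcal R$ be the ring of analytic functions on $\mathcal F$ that are algebraic over $\mathbb K(z)$. It is countable and closed under partial derivatives. By (2) and (3), it contains the components of the vector field $\mu(X',Y')$. So the Taylor coefficients of $f_z$ at $\mu_1$, as functions of $z$, belong to $\mathcal R$.

A nonzero element of $\mathcal R$ satisfies a polynomial equation over $\mathbb K[z]$ with nonzero constant term. Hence it does not vanish at an independent point. For independent points $z$ and $z^*$, the rule $h(z)\mapsto h(z^*)$, $h\in\mathcal R$, therefore defines an isomorphism between two countable subfields of $\mathbb C$. Extend it to an automorphism $\sigma$ of $\mathbb C$.

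Let $z$ be the point of the given path at $\mu_1$, and apply $\sigma$ to the coefficients of power series in $\mu-\mu_1$. This operation commutes with differentiation, preserves $\mathbb C(\mu)$, and sends $f_z$ to $f_{z^*}$.

The series $\sigma t_j$ satisfy the transformed equations, whose denominators and discriminants are still nonzero at $\mu_1$. By induction they converge, since each is an integral, the exponential of an integral, or a simple root of a polynomial with convergent coefficients. They form a tower of type $(l,d)$ for $f_{z^*}$. **QED**

**Theorem 5.1** *Let $n\ge3$, let (1) be full, and use the HKM, dual HKM or NT direction. Suppose that the restriction of $\ell$ to $\mathcal T$ is not a multiple of*
$$(\Delta X,\Delta Y)\mapsto\Delta X\bullet Y_c(1)+X_c(1)\bullet\Delta Y .$$
*Then for almost every initial point, $\ell(X(\mu),Y(\mu))$ is not expressible by quadratures.*

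*Proof.* The map taking the initial point to the point at a given $\mu$ is a diffeomorphism of $\mathcal F$. So almost every path passes through an independent point at every rational $\mu>0$. Suppose that $\ell$ has type $(l,d)$ along one such path.

By analyticity, the hypothesis on $\ell$ remains true when $1$ is replaced by any $\mu_1>0$ outside a discrete set. Choose $\mu_1$ as in Lemma 5.2 and outside this set. Let $p\in\Gamma$ be the central point at $\mu_1$.

*Step 1: choice of a loop.* Let $\Pi$ be the free group on finitely many loops generating $\pi_1(\Gamma,p)$. The image of $\Pi^{(j)}$ in $G$ is $G^{(j)}$.

We claim that the Zariski closure of every $G^{(j)}$ contains $SO(n)$. By induction, it suffices to show that the $d!$-th powers of commutators generate a Zariski dense subgroup of $SO(n)$. The closure of this subgroup is normal. In the quotient, every commutator has order dividing $d!$, so commutators near the identity are trivial. The quotient is thus abelian, and it is trivial because $SO(n)$ is semisimple.

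At $p$, identify the complexification of $\mathcal T$ with $S^n_{\mathbb C}$ by
$$W=K^{-1}(\Delta XY+X\Delta Y)K/\mu_1 .$$
This is an isomorphism because (6) is nonsingular. By hypothesis, $\ell$ is not a multiple of $\mathrm{Tr}\,W$. The multiples of the trace are the only $SO(n)$-invariant linear functions on $S^n_{\mathbb C}$. By the claim, there is a word $\gamma\in\Pi^{(l)}$ such that $\ell$ is not invariant under $W\mapsto g_\gamma Wg_\gamma^{-1}$.

*Step 2: the return map.* Near $\Gamma$ the matrix $Z$ is close to $I$. So $Q=YZ^{-\alpha}$, which differs from (2) by a scalar factor, is holomorphic and single-valued there.

On $\Gamma$ we have $Q=Y$, and the linear system (4) for $(X',Y')$ is nonsingular because (6) is. Thus (4) is a holomorphic ODE near $\Gamma$. Solutions starting near $p$ can be continued along $\gamma$, and this defines a holomorphic return map $h$ over $\mu_1$.

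The computation in Proposition 2.1 is valid along $\gamma$. It shows that the derivative of $h$ at $p$ is $W\mapsto g_\gamma Wg_\gamma^{-1}$. Hence $\ell\circ h-\ell$ is not identically zero, and so it is nonzero at some real independent point $z^*$ near $p$. Continuation along the projection of $\gamma$ to the $\mu$-plane therefore changes $f_{z^*}$.

*Step 3: the contradiction.* The last statement remains true if the projected generating loops and their base point are moved slightly. By Lemma 5.2, $f_{z^*}$ has type $(l,d)$. Move the loops so that they avoid its countable set $\Sigma$. Then Lemma 5.1 says that $\gamma$ fixes $f_{z^*}$, which is a contradiction. **QED**

The entries of $X$ and $Y$ span the dual of $\mathcal T$, so at least one entry satisfies the hypothesis. Thus almost every path of a full problem with $n\ge3$ has no formula by quadratures. For SDP, the objective value alone already has none.

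**Corollary 5.1** *For a full SDP with $n\ge3$ and the HKM, dual HKM or NT direction, $C\bullet X(\mu)$ is not expressible by quadratures on almost every off-central path.*

*Proof.* Here $\mathcal T=L\times L^\perp$ with $L^\perp=\mathrm{span}\{A_i\}$. The hypothesis of Theorem 5.1 can fail for $\ell=C\bullet X$ only if $C\in L^\perp$ or $b=0$.

In the first case $Y_c(\mu)=\mu Y_c(1)$, and in the second $Y_c$ is constant. Either way $G\subset\{\pm I\}$, so the problem is not full. **QED**

## 6 Conclusion and Future Directions.

For generic problems with $n\ge3$ in the classes of Theorem 3.1, the distinction drawn in [18] between paths defined by ODEs and paths defined by algebraic equations cannot be removed. No algebraic notion of weighted center reproduces the HKM, dual HKM or NT paths. The arguments from semialgebraicity used in [1, 13] therefore do not apply to a typical such path. The obstruction is the same for all admissible directions, and by Proposition 3.1 it appears under arbitrarily small perturbations of certain problems with diagonal data.

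Our results concern almost every path of a generic problem. They leave two questions open.

1. For a generic problem in these classes, is the central path the *only* algebraic off-central path?

2. Which SDPs are not full? Problems whose primal or dual feasible matrices can be simultaneously diagonalized by a congruence are examples. A classification would show for which structured problems further conservation laws can exist.
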